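# Minimax Off-Policy Learning within Hölder Policy Classes on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best Hölder policy is a natural benchmark in off-policy learning. Existing guarantees on manifolds compete with this benchmark without requiring the learned policy to be smooth. We determine the cost of that requirement. The covariates have an arbitrary distribution on a $d$-dimensional manifold, rewards and propensity scores are $\alpha$-Hölder, and policies have $\beta$-Hölder logits, with $\alpha\ge\beta\vee1$. If the learned policy may exceed the benchmark's Hölder radius by any fixed positive amount, the minimax regret is $n^{-\gamma}$ up to logarithms, where
$$\gamma=\min\Big\{\frac12,\ \frac{\alpha+\beta}{2\alpha+d},\ \frac{\beta+(\beta\vee1)}{d-1}\Big\}.$$
The last term is the price of not knowing the covariate distribution. It appears even for a known, infinitely smooth reward. For two actions, $\beta\le1$ and the geodesic Hölder norm, we also find the rate when no excess is allowed. The exponent is then $\gamma$ for $\beta=1$ and $\gamma\wedge(2/d)$ for $\beta<1$.

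## 1 Introduction

Off-policy learning uses logged covariates, actions and rewards to choose a decision rule for future individuals. In medicine, lending and public programs, the rule is often required to vary smoothly with the covariates. Smoothness limits the effect of measurement errors. It also expresses the principle that similar individuals should have similar chances of treatment (Dwork et al., 2012).

Chen, Liu, Liao and Zhao (2020) study doubly robust learning when the covariates lie on a $d$-dimensional manifold. One of their benchmarks is the best softmax policy with $\beta$-Hölder logits. When rewards and propensity scores are $\alpha$-Hölder and $\alpha\ge\beta$, their neural network policy has regret $n^{-\beta/(2\beta+d)}$ against it, up to logarithms. The network is not required to satisfy the Hölder constraint.

We ask how well this benchmark can be learned *by a policy that is itself smooth*. The unconstrained optimal policy is determined by the rewards alone. A smooth policy must compromise between nearby individuals who need different actions, so the best one also depends on the covariate distribution. The model places no regularity on that distribution. It is therefore unclear how much smooth rewards can help.

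We make three contributions. **1)** We find the minimax regret, up to logarithms, for every number of actions and every equivalent Hölder norm, when the learner has a fixed allowance $\lambda>0$ in the radius. **2)** We show that, in high dimension, smoothness of the rewards stops helping at an explicit threshold. Beyond it, the difficulty is to learn the covariate distribution near the hypersurface on which actions tie. **3)** We find the minimax regret at $\lambda=0$ for two actions and geodesic Hölder balls with $\beta\le1$. Its exponent can be discontinuous at $\beta=1$.

For example, take Lipschitz logits and $d=21$. The exponent of Chen et al. is $1/23$, and uniform convergence over the policy class gives $1/21$. The minimax exponent is $1/10$ for every $\alpha\ge11/8$. The unconstrained optimum can be learned with exponent $\alpha/(2\alpha+21)$, which is larger once $\alpha\ge3$. The best smooth policy is then harder to learn than the best policy of all.

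**Related work.** Regret bounds within a policy class usually rest on uniform convergence (Kitagawa and Tetenov, 2018; Athey and Wager, 2021; Zhou et al., 2023; Foster and Syrgkanis, 2023). For Hölder classes, this approach gives at best the exponent $\frac12\wedge\frac\beta d$. Luedtke and Chambaz (2017) obtain faster asymptotic rates for Donsker classes. Koch et al. (2026) study Hölder signals without a smoothness constraint on the policy. Lange et al. (2026) study agnostic proper learning of Lipschitz functions.

The exponent $(\alpha+\beta)/(2\alpha+d)$ is known from estimating a smooth density against smooth test functions (Uppal et al., 2019; Liang, 2021). Our target is a smooth function times an arbitrary measure, which produces the additional terms. To our knowledge these terms are new in policy learning.

For $\lambda=0$ we borrow from empirical optimal transport. There, semiconcavity of potentials gives the rate $n^{-2/d}$ for smooth costs (Chizat et al., 2020; Manole and Niles-Weed, 2024), and a potential inherits the complexity of a set that determines it (Hundrieser et al., 2024). Our cost is singular on the diagonal, and the positive and negative parts of the reward may touch. For $\lambda>0$ we absorb fluctuations into a quadratic gain, as with offset Rademacher complexity (Liang et al., 2015). Our count of near-ties uses a local scale in the manner of Fefferman and Phong (1978) and a Rolle argument related to Yomdin (1984).

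Section 2 defines the policy classes, and Section 3 describes the learners. Section 4 states the results, Section 5 proves them, and Section 6 discusses what remains open.

**Notations.** We write $Pg$ for the expectation of $g$ under one observation, $g_+=g\vee0$, $\sigma(t)=1/(1+e^{-t})$ and $b=\beta\vee1$. The supremum-norm covering number is $\mathcal N(\epsilon,\cdot)$. Constants $c,C$, and those hidden by $\lesssim$, depend on the manifold, the norms and the fixed parameters, but not on $n$ or the data distribution. The symbol $\lessapprox$ also hides a power of $\log n$. Throughout, $n$ exceeds a constant.

## 2 Preliminaries on Manifolds and Hölder Policies

### 2.1 Hölder Functions on a Manifold

Let $\mathcal M$ be a known compact, connected, smooth Riemannian manifold without boundary. It has dimension $d\ge2$ and geodesic distance $\rho$. No constant depends on an ambient dimension. Fix finitely many smooth charts $\phi_i:U_i\to(-2,3)^d$ and a smooth partition of unity $\omega_i\ge0$ with $\phi_i(\operatorname{supp}\omega_i)\subset(0,1)^d$.

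**Definition 1.** For $s>0$ and $r=\lceil s\rceil-1$, let $\|F\|_{C^s}$ be the maximum of the supremum norms of $\nabla^kF$, $0\le k\le r$, and the $(s-r)$-Hölder seminorm of $\nabla^rF$. Set $\|f\|_{\mathcal H^s}=\max_i\|f\circ\phi_i^{-1}\|_{C^s([-1,2]^d)}$.

For dyadic $\ell\le1$, let $\mathcal D_\ell$ be the partition of $[0,1)^d$ into cubes $I$ of side $\ell$, with centers $z_I$. On each $I$, let $T_\ell g$ be the Taylor polynomial of $g$ at $z_I$ of degree $\lceil\beta\rceil-1$. Put $D_1=T_1$ and $D_\ell=T_\ell-T_{2\ell}$.

If $\|g\|_{C^\beta}\le1$, then $\|g-T_\ell g\|_\infty\lesssim\ell^\beta$. Moreover, on each $I$ the function $D_\ell g$ is a polynomial in $(x-z_I)/\ell$ with coefficients $O(\ell^\beta)$. On $\mathcal M$ we use
$$S_\ell g=\sum_i\omega_i\cdot\big(T_\ell(g\circ\phi_i^{-1})\big)\circ\phi_i,\qquad\|g-S_\ell g\|_\infty\lesssim\ell^\beta\|g\|_{\mathcal H^\beta}.\tag{2.1}$$

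### 2.2 Hölder Policies

Let $\|\cdot\|_*$ be any norm equivalent to $\|\cdot\|_{\mathcal H^\beta}$. For $K\ge2$ actions, define
$$\Pi(M)=\{\operatorname{Softmax}(\nu_1,\dots,\nu_K):\|\nu_j\|_*\le M\text{ for all }j\}.$$
This is the class of Chen et al. (2020), with the supremum norm always included in the Hölder norm. Its members satisfy $\|\pi_j\|_{\mathcal H^\beta}+\|1/\pi_j\|_{\mathcal H^\beta}\le C$.

For $\beta\le1$ there is a choice that needs no atlas, the *geodesic norm*
$$\|f\|_{\rm geo}=\|f\|_\infty\vee\sup_{x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)^\beta}.$$
With this norm and $K=2$, the policies are given by $\pi_1=\sigma(f)$ with $f\in\mathcal F=\{\|f\|_{\rm geo}\le L\}$ and $L=2M$. For closed $E\subset\mathcal M$, define the McShane (1934) envelopes
$$f^E(x)=L\wedge\inf_{y\in E}\{f(y)+L\rho(x,y)^\beta\},\qquad f_E=-(-f)^E.\tag{2.2}$$
Both belong to $\mathcal F$ and agree with $f$ on $E$. Also $f_E\le f\le f^E$ and $f^{E\cup E'}=f^E\wedge f^{E'}$. The same formula extends to $\mathcal M$ any function that satisfies the constraints of $\mathcal F$ on $E$.

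## 3 Off-Policy Learning with Smooth Policies

We observe $n$ i.i.d. triples $(x_i,a_i,y_i)$. The covariate has an arbitrary unknown distribution on $\mathcal M$. The actions $A_1,\dots,A_K$ are the standard basis vectors of $\mathbb R^K$, and $y=Y_j$ when $a=A_j$.

**Assumption 1 (Unconfoundedness).** Given $x$, the action is independent of $(Y_1,\dots,Y_K)$.

Write $\mu_j(x)=\mathbb E[Y_j\mid x]$ and $e_j(x)=\mathbb P(a=A_j\mid x)$. The expected reward of a policy is $Q(\pi)=\sum_jP(\mu_j\pi_j)$.

Split the sample into halves $\mathcal S_1,\mathcal S_2$, and let $P_n$ denote the average over $\mathcal S_2$. Choose a dyadic $h$ and a set of scales $\mathcal L$ by
$$n^{-\frac1{2\alpha+d}}\le h<2n^{-\frac1{2\alpha+d}},\qquad J=\lceil\beta^{-1}\log_2n\rceil,\qquad\mathcal L=\{1,2^{-1},\dots,2^{-J}\}.$$

**• Stage 1: Estimating $\mu_j$ and $e_j$.** Fix a minimal $h^\alpha$-net, in supremum norm, inside $\{\|f\|_{\mathcal H^\alpha}\le M\}$. Using $\mathcal S_1$, obtain $\hat\mu_j$ by least squares over this net on the observations with $a=A_j$. Obtain $\hat e_j$ by regressing $\mathbb 1\{a=A_j\}$ over the net and truncating below at the overlap constant $\eta$.

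**• Stage 2: Policy learning.** We use the doubly robust reward (Dudík et al., 2011), but apply its correction only to the coarse part of the policy:
$$\hat Q(\pi)=\sum_jP_n\big(\hat\mu_j\pi_j+Z_jS_h\pi_j\big),\qquad Z_j=\mathbb 1\{a=A_j\}\frac{y-\hat\mu_j(x)}{\hat e_j(x)}.\tag{3.1}$$
Let $\tilde\pi$ maximize $\hat Q$ over a fixed finite $1/n$-net of $\Pi(M)$.

**• Stage 3a: Tilting.** This step spends the allowance $\lambda$ on moving probability toward better actions. Let $r=\lceil\alpha\rceil-1$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. For $F\in C^\alpha(\mathbb R^d)$, define
$$V_s(x)=s^\alpha+\sum_{k=1}^rs^k|\nabla^kF(x)|,\qquad N_s(x)=|F(x)|+V_s(x),$$
$$w_F(x)=\frac1{J+1}\sum_{s\in\mathcal L}\sum_{I\in\mathcal D_s}\chi\Big(\frac{x-z_I}s\Big)\min\Big\{\frac{s^\beta}{N_s(z_I)},\,h^{\beta-\alpha}\Big\}.\tag{3.2}$$
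For $\|\Delta\|_{\mathcal H^\alpha}\le2M$, let $F_i=C_0^{-1}(\omega_i\Delta)\circ\phi_i^{-1}$, extended by zero. The constant $C_0$ is chosen so that $\|F_i\|_{C^\alpha(\mathbb R^d)}\le1$. Set $w_\Delta=\sum_i\omega_i\cdot(w_{F_i}\circ\phi_i)$.

With $\hat\Delta_j=\hat\mu_j-\hat\mu_K$ and a small constant $t>0$ depending on $\lambda$, output
$$\hat\pi_{\rm tilt}=\tilde\pi+t\sum_{j<K}w_{\hat\Delta_j}\hat\Delta_j\,(A_j-A_K).\tag{3.3}$$

**• Stage 3b: Saturation.** For $K=2$, $\beta\le1$ and the geodesic norm, we can instead improve the policy inside the class. Write $\tilde\pi_1=\sigma(\tilde f)$, and put
$$E_-=\{\hat\Delta_1\le0\},\qquad E_+=\{\hat\Delta_1\ge0\},\qquad G=\bigcup_i\{\phi_i^{-1}(z_I):I\in\mathcal D_h\}.$$
The output $\hat\pi_{\rm sat}$ has first coordinate $\sigma(\hat f)$, where
$$f'=\tilde f^{\,E_-\cup G},\qquad\hat f=(f')_{E_+\cup G}.\tag{3.4}$$

## 4 Main Results

**Assumption 2.** For constants $M\ge1$ and $0<\eta\le1/K$, we have $|Y_j|\le M$ and $e_j\ge\eta$ for all $j$.

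**Assumption 3.** For some $\alpha\ge\beta\vee1$, we have $\|\mu_j\|_{\mathcal H^\alpha}\le M$ and $\|e_j\|_{\mathcal H^\alpha}\le M$ for all $j$.

**Definition 2.** The regret, and the minimax regret with allowance $\lambda\ge0$, are
$$R(\pi)=\sup_{\pi'\in\Pi(M)}Q(\pi')-Q(\pi),\qquad\mathcal R_n(\lambda)=\inf_{\hat\pi}\sup\mathbb E R(\hat\pi).$$
The infimum is over all learners, possibly randomized, with values in $\Pi(M+\lambda)$. The last supremum is over all distributions satisfying Assumptions 1–3.

The first stage has the usual accuracy.

**Lemma 1.** $\mathbb E\,P(\hat\mu_j-\mu_j)^2+\mathbb E\,P(\hat e_j-e_j)^2\lesssim h^{2\alpha}$.

### 4.1 Regret with an Allowance in the Radius

**Theorem 1.** Fix $\lambda>0$, $K\ge2$ and any equivalent norm $\|\cdot\|_*$. Then
$$n^{-\gamma}\lesssim\mathcal R_n(\lambda)\lessapprox n^{-\gamma},\qquad\gamma=\min\Big\{\frac12,\frac{\alpha+\beta}{2\alpha+d},\frac{\beta+b}{d-1}\Big\}.$$
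The upper bound holds for $\mathbb E[R(\hat\pi_{\rm tilt})_+]$. If $2\beta<d-1$, the lower bound $cn^{-(\beta+b)/(d-1)}$ holds already for one fixed $C^\infty$ reward function and uniform logging, both known to the learner.

Theorem 1 has three consequences.

- Whenever $2\beta<d$, we have $\gamma>\beta/d$. The minimax regret is then polynomially smaller than the worst-case Rademacher complexity of the class.
- If $d-1>2(\beta+b)$, the exponent is constant for $\alpha\ge(bd+\beta)/(d-1-2\beta-2b)$. This threshold tends to $b$ as $d\to\infty$.
- By Lemma 1, the policy that is greedy for $\hat\mu$ has expected regret $O(n^{-\alpha/(2\alpha+d)})$ against every policy. In the same dimensions and for large $\alpha$, no learner with a bounded Hölder norm matches this rate, however large the bound.

### 4.2 Regret within the Class

**Theorem 2.** Let $K=2$, $\beta\le1$ and $\|\cdot\|_*=\|\cdot\|_{\rm geo}$. Then
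$$n^{-\gamma_0}\lesssim\mathcal R_n(0)\lessapprox n^{-\gamma_0},\qquad\gamma_0=\begin{cases}\gamma\wedge(2/d),&\beta<1,\\ \gamma,&\beta=1.\end{cases}$$
The upper bound is attained by $\hat\pi_{\rm sat}$. If $\beta<1$ and $d>4$, the lower bound $cn^{-2/d}$ holds for one known $C^\infty$ reward function, with $|\mu_1-\mu_2|$ bounded away from zero on the support of the covariates.

For $d\ge6$ and large $\alpha$, removing the allowance therefore changes the exponent exactly when $1-2/d<\beta<1$. At $\beta=1$ the exponent jumps from $2/d$ to $2/(d-1)$.

The next result shows that the condition $\lambda>0$ cannot be dropped from Theorem 1.

**Proposition 1.** If $K=2$ and $2\beta<d$, there is an equivalent norm for which $\mathcal R_n(0)\gtrsim n^{-\beta/d}$, even with known constant rewards.

## 5 Proof of Main Results

The lemmas are proved in the Appendix. For independent random signs $\varepsilon_i$, write
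$$\operatorname{Rad}(\mathcal G)=\mathbb E\Big[\sup_{g\in\mathcal G}|P_n(\varepsilon g)|\ \Big|\ \mathcal S_1\Big].$$
By symmetrization, $2\operatorname{Rad}(\mathcal G)$ bounds the conditional expectation of $\sup_{\mathcal G}|(P_n-P)g|$. Both upper bounds start from the following decomposition.

**Lemma 2.** For $\pi\in\Pi(M)$,
$$\hat Q(\pi)-Q(\pi)=(P_n-P)\hat\mu_K+\sum_{j<K}(P_n-P)(\hat\Delta_j\pi_j)+\mathcal E(\pi),$$
where $\mathcal E^*=\sup_{\Pi(M)}|\mathcal E|$ satisfies $\mathbb E\mathcal E^*\lessapprox n^{-\gamma}$.

The middle term measures the error in the covariate distribution, and its supremum can be of order $n^{-\beta/d}$. Stage 3 is designed to deal with it.

### 5.1 Proof of Theorem 1

The main estimate says that large fluctuations occur only when the tilt has a large gain.

**Lemma 3.** Let $\|\Delta\|_{\mathcal H^\alpha}\le2M$. Then $0\le w_\Delta\lesssim h^{\beta-\alpha}$ and $\|w_\Delta\Delta\|_{\mathcal H^\beta}\lesssim1$. For every fixed $\kappa>0$ and every covariate distribution,
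$$\operatorname{Rad}\{\Delta g:\|g\|_{\mathcal H^\beta}\le1\}\le\kappa P(w_\Delta\Delta^2)+C_\kappa n^{-\gamma}\log^Cn.$$

**• Feasibility.** Write $\hat\pi=\hat\pi_{\rm tilt}$ and $\tilde\pi=\operatorname{Softmax}(\tilde\nu)$. The coordinates of $\hat\pi$ sum to one, and Lemma 3 gives $\|\hat\pi_j/\tilde\pi_j-1\|_{\mathcal H^\beta}\lesssim t$. For small $t$, the coordinates are thus positive and $\|\log(\hat\pi_j/\tilde\pi_j)\|_*\le\lambda$. Hence
$$\hat\pi=\operatorname{Softmax}\big(\tilde\nu+\log(\hat\pi/\tilde\pi)\big)\in\Pi(M+\lambda).$$

**• Upper bound.** Put $\Delta_j=\mu_j-\mu_K$ and
$$\Xi=\sum_{j<K}\sup_{\pi\in\Pi(M)}|(P_n-P)(\hat\Delta_j\pi_j)|,\qquad\Omega=\sum_{j<K}P(w_{\hat\Delta_j}\hat\Delta_j^2).$$
The first term in Lemma 2 does not depend on $\pi$. Therefore
$$R(\tilde\pi)\le2\Xi+2\mathcal E^*+C/n.\tag{5.1}$$
Let $\bar\Xi=\mathbb E[\Xi\mid\mathcal S_1]$. Lemma 3, with $\kappa$ a small multiple of $t$, gives
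$$2\bar\Xi\le t\Omega/2+Cn^{-\gamma}\log^Cn.\tag{5.2}$$
Since $uv\ge u^2/2-(u-v)^2/2$, the gain from tilting satisfies
$$Q(\hat\pi)-Q(\tilde\pi)=t\sum_{j<K}P(w_{\hat\Delta_j}\hat\Delta_j\Delta_j)\ge\frac{t\Omega}2-Ch^{\beta-\alpha}\sum_{j<K}P(\hat\Delta_j-\Delta_j)^2.\tag{5.3}$$
Combining (5.1)–(5.3) cancels $\Omega$:
$$R(\hat\pi)\le2|\Xi-\bar\Xi|+2\mathcal E^*+Ch^{\beta-\alpha}\sum_{j<K}P(\hat\Delta_j-\Delta_j)^2+Cn^{-\gamma}\log^Cn.$$
Changing one observation in $\mathcal S_2$ changes $\Xi$ by $O(1/n)$. The Efron–Stein inequality thus gives $\mathbb E|\Xi-\bar\Xi|\lesssim n^{-1/2}$. By Lemma 1, the third term has expectation $O(h^{\alpha+\beta})=O(n^{-\gamma})$. All terms on the right are nonnegative, so $\mathbb E[R(\hat\pi)_+]\lessapprox n^{-\gamma}$.

**• Lower bounds.** We average the regret over hidden signs and use the following lemma.

**Lemma 4.** Let $\xi$ be uniform on $\{\pm1\}^m$. Given $\xi$, each of $n$ independent observations consists of a uniform site $i\le m$ and a bit with mean $p_i+\vartheta\xi_i$. Here $p_i\in[p_0,1-p_0]$ and $0<\vartheta\le p_0/2$, for a constant $p_0>0$. Suppose $\mathcal Z\subset[-2,2]^m$ satisfies $\log\mathcal N(\epsilon,\mathcal Z)\lesssim\epsilon^{-q}$ with $q>2$. Then every possibly randomized statistic $\hat z\in\mathcal Z$ satisfies
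$$\mathbb E\frac1m\sum_i\xi_i\hat z_i\lesssim\vartheta\sqrt{n/m}\;m^{-1/q}.$$

Take $e_j=1/K$, and $Y_j=0$ for $j\ge2$. Then $Q(\pi)=P(\mu_1\pi_1)$. Every learner satisfies $\|\hat\pi_1\|_{\mathcal H^\beta}\le C$. Conversely, if $\|g\|_{\mathcal H^\beta}$ is at most a small constant, some $\pi\in\Pi(M)$ has $\pi_1=1/K+g$. To see this, set $\nu_j=0$ for $j\ge2$ and solve for $\nu_1$, which is a smooth function of $g$ vanishing at zero.

We work in one chart. Let $z_1,\dots,z_m$ be the centers of the $m=\ell^{-k}$ cubes of side $\ell$ tiling $[0,1]^k$. Put
$$\Psi_\xi(z)=\sum_i\xi_i\psi((z-z_i)/\ell),$$
where $\psi$ is smooth, supported in $(-\frac12,\frac12)^k$, and $\psi(0)=1$. Then $\|\Psi_\xi\|_{C^s}\lesssim\ell^{-s}$. Below, $\theta$ is a small constant chosen last, and the other constants do not depend on it.

*Unknown rewards.* Suppose $2\beta<d$. Take $k=d$, $\ell=1/\lceil n^{1/(2\alpha+d)}\rceil$ and $u=\theta\ell^\alpha$. Let $x$ be uniform on the $z_i$, and let $Y_1\in\{\pm1\}$ have mean $u\Psi_\xi(x)$. We may reveal $Y_1$ in every observation.

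The policy with $\pi_1=1/K+c\ell^\beta\Psi_\xi$ has average reward $cu\ell^\beta$. By Lemma 4 with $q=d/\beta$, a learner has average reward at most
$$Cu^2\sqrt{n/m}\,\ell^\beta\le C\theta u\ell^\beta.$$
For small $\theta$, the regret is at least of order $\ell^{\alpha+\beta}$. For any $\beta$, the same argument with $\ell=m=1$ and $u=\theta n^{-1/2}$ gives the lower bound $cn^{-1/2}$.

*Known rewards.* Suppose $2\beta<d-1$. Fix a smooth deterministic reward with $\mu_1(x)=c_0x_1$ on $[-1,1]^d$, where $c_0$ is small. Take $k=d-1$ and $\ell=1/\lceil n^{1/(d-1)}\rceil$, so that $m\ge n$. Put mass $(\frac12\pm\theta\xi_i)/m$ at the point $(\pm u,z_i)$. With $\pi_i^\pm=\pi_1(\pm u,z_i)$,
$$Q(\pi)=\frac{c_0u}m\sum_i\Big[\frac{\pi_i^+-\pi_i^-}2+\theta\xi_i(\pi_i^++\pi_i^-)\Big].$$

Choose $\pi_1=1/K+c\ell^\beta\Psi_\xi(x_2,\dots,x_d)$ for $|x_1|\le1$, with a smooth cutoff in $x_1$. Its average reward is at least $cu\theta\ell^\beta$.

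For a learner, $|\hat\pi_i^+-\hat\pi_i^-|\lesssim u^{\beta\wedge1}$. The sums $\hat\pi_i^++\hat\pi_i^-$ are values of a $C^\beta$ function of $d-1$ variables with bounded norm. Lemma 4 with $q=(d-1)/\beta$ bounds the learner's average reward by
$$Cu\big(u^{\beta\wedge1}+\theta^2\ell^\beta\big).$$
Set $u^{\beta\wedge1}=\theta^2\ell^\beta$ and take $\theta$ small. The regret is at least of order $u\ell^\beta\asymp\ell^{b+\beta}\asymp n^{-(\beta+b)/(d-1)}$.

If the second or third term defining $\gamma$ is below $1/2$, the dimension condition of the corresponding construction holds. This completes the proof. ∎

### 5.2 Proof of Theorem 2

**Lemma 5.** Let $\beta\le1$, $\|\Delta\|_{\mathcal H^\alpha}\le2M$ and $E=\{\Delta\le0\}$. For every covariate distribution,
$$\operatorname{Rad}\{\Delta_+\sigma(f^{E\cup G}):f\in\mathcal F\}\lessapprox n^{-\gamma_0}.$$

**• Upper bound.** By (3.4), $\hat f\in\mathcal F$. Moreover, $\hat f=f'\ge\tilde f$ on $E_+$, $\hat f\le\tilde f$ on $E_-$, and $\hat f=\tilde f$ on $G$. For $\beta\le1$, the function $S_h\pi_j$ depends only on the values of $\pi_j$ on $G$. Hence $\hat Q(\hat\pi_{\rm sat})\ge\hat Q(\tilde\pi)$.

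Let $\pi^\circ$ maximize $Q$ over the net of Stage 2. Lemma 2 gives
$$R(\hat\pi_{\rm sat})\le|(P_n-P)(\hat\Delta_1\pi_1^\circ)|+|(P_n-P)(\hat\Delta_1\sigma(\hat f))|+2\mathcal E^*+C/n.$$
The first term has expectation $O(n^{-1/2})$. For the second, write
$$\hat\Delta_1\sigma(\hat f)=(\hat\Delta_1)_+\,\sigma(\tilde f^{\,E_-\cup G})+(-\hat\Delta_1)_+\,\sigma\big((-f')^{E_+\cup G}\big)-(-\hat\Delta_1)_+.$$
Apply Lemma 5 to $\hat\Delta_1$ and to $-\hat\Delta_1$. The last summand is fixed given $\mathcal S_1$, so it contributes $O(n^{-1/2})$. The upper bound follows.

**• Lower bound.** Since $\mathcal R_n(0)\ge\mathcal R_n(1)\gtrsim n^{-\gamma}$, it remains to prove the bound $cn^{-2/d}$ for $\beta<1$ and $d>4$. We construct many pairs of points at which the Hölder constraint is tight, but whose logits can still be shifted independently.

*Tight pairs.* Choose distinct $x_0,y_0$ at distance less than both one and the injectivity radius. The cost $\mathsf c=\rho^\beta$ is smooth near $(x_0,y_0)$. In normal coordinates at $y_0$,
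$$\nabla_y\mathsf c(x,y_0)=-\beta|x|^{\beta-2}x.$$
Its Jacobian in $x$ is nonsingular because $\beta\ne1$. This is the twist property of concave costs (Gangbo and McCann, 1996). For a large constant $C$, put
$$v(y)=-\tfrac12\mathsf c(x_0,y_0)-\langle\nabla_y\mathsf c(x_0,y_0),y\rangle+C|y|^2.$$
For $x$ near $x_0$, the function $\mathsf c(x,\cdot)+v$ is uniformly convex on a fixed ball around $y_0$. Let $\tau(x)$ be its minimizer there and $\varphi(x)$ its minimum. By the implicit function theorem, $\tau$ is a local diffeomorphism with $\tau(x_0)=y_0$, and $\varphi$ is smooth. Uniform convexity gives
$$\mathsf c(x,y)\ge\varphi(x)-v(y)+|y-\tau(x)|^2,\tag{5.4}$$
with equality at $y=\tau(x)$.

Choose small disjoint closed cubes $X$ around $x_0$ and $X'\supset\tau(X)$ around $y_0$. We can arrange that $\tau$ is bi-Lipschitz on $X$, that $c\le\varphi\le\frac34$ on $X$, and that $c\le-v\le\frac34$ on $X'$. Since $\beta<1$, we can also make the geodesic $\beta$-Hölder seminorms of $\varphi$ and $v$ at most $\frac12$ on these cubes.

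Take a regular grid of $m=\ell^{-d}$ points $x_i\in X$, with $\ell=1/\lceil n^{1/d}\rceil$. Put $x_i'=\tau(x_i)$ and $\delta=c\ell^2$. For $s\in[-\delta,\delta]^m$, prescribe
$$f_s(x_i)=L\varphi(x_i)+s_i,\qquad f_s(x_i')=Lv(x_i')+s_i.$$
These values satisfy the constraints of $\mathcal F$ when $c$ is small. Between the cubes this follows from (5.4), since $|x_i'-x_j'|^2\gtrsim\ell^2$ for $i\ne j$. Within each cube it follows from the seminorm bound. So $f_s$ extends to a member of $\mathcal F$, and every pair $(x_i,x_i')$ is tight.

*The distributions.* Let $\mu_2=0$. Fix a smooth deterministic reward $\mu_1$ equal to $c_0$ on $X$ and to $-c_0$ on $X'$. Define $p_i$ by
$$p_i\,\sigma'(f_0(x_i))=(1-p_i)\,\sigma'(f_0(x_i')).$$
These numbers are bounded away from zero and one. Put masses $(p_i+\theta\xi_i)/m$ at $x_i$ and $(1-p_i-\theta\xi_i)/m$ at $x_i'$. The reward of $f$, divided by $c_0$, is
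$$Q_0(f)+\frac\theta m\sum_i\xi_i\big[\sigma(f(x_i))+\sigma(f(x_i'))\big],\tag{5.5}$$
where $Q_0(f)=m^{-1}\sum_i[p_i\sigma(f(x_i))-(1-p_i)\sigma(f(x_i'))]$.

We claim that $f_0$ maximizes $Q_0$ over $\mathcal F$. With $u=f(x_i')$ and $k_i=L\mathsf c(x_i,x_i')$, the $i$th summand is at most $p_i\sigma(u+k_i)-(1-p_i)\sigma(u)$. Since $\sigma'$ is strictly log-concave, the ratio $\sigma'(u+k_i)/\sigma'(u)$ is strictly decreasing. The derivative of the bound therefore changes sign once, from positive to negative, at $u=f_0(x_i')$. This proves the claim.

*Comparing rewards.* For $f=f_{\delta\xi}$, Taylor's theorem shows that the average of (5.5) is at least $Q_0(f_0)+c\theta\delta-C\delta^2$.

Now replace a learner's output $f$ by $(f^{X'})_X$. This raises it on $X$ and lowers it on $X'$, so its reward cannot decrease. The new function is uniformly Lipschitz on both cubes, uniformly semiconcave on $X$ and uniformly semiconvex on $X'$. By Bronshtein's bound (Appendix G), Lemma 4 applies with $q=d/2$. The learner's average of (5.5) is thus at most $Q_0(f_0)+C\theta^2\ell^2$. For small $\theta$, the difference is at least of order $\ell^2\asymp n^{-2/d}$. ∎

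### 5.3 Proof of Proposition 1

Take disjoint closed cubes $X$ and $X+v$ in a chart. Define
$$\|f\|_*=\|f\|_{\mathcal H^\beta}\vee2\sup_{x\in X}|f(x)+f(x+v)|.$$
The admissible logit differences are those with $\|f\|_*\le L=2M$. Let $Y_1=1$ and $Y_2=0$. Take a grid of $m=\ell^{-d}$ points $x_i\in X$, with $\ell=1/\lceil n^{1/d}\rceil$. Put masses $(\frac12+\theta\xi_i)/m$ at $x_i$ and $(\frac12-\theta\xi_i)/m$ at $x_i+v$.

Every admissible $f$ has $f(x_i)+f(x_i+v)\le L/2$. The identity
$$\sigma(s+u)+\sigma(s-u)=1+\frac{\sinh s}{\cosh s+\cosh u}$$
then shows that the part of the reward not involving $\xi$ is at most $\sigma(L/4)$. By Lemma 4 with $q=d/\beta$, a learner has average reward at most $\sigma(L/4)+C\theta^2\ell^\beta$.

Let $g=c\ell^\beta\Psi_\xi$, rescaled to $X$. The function $L/4+g-g(\cdot-v)$ is admissible. Its average reward is at least $\sigma(L/4)+c\theta\ell^\beta-C\ell^{2\beta}$. Taking $\theta$ small proves the claim. ∎

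## 6 Conclusion and Discussion

We have determined, up to logarithms, the minimax regret of learning the best Hölder policy by a Hölder policy. Smooth rewards improve on uniform convergence throughout the range $2\beta<d$. In high dimension the improvement saturates, because the best smooth policy depends on an unknown measure. Three limitations remain.

**• Exact constraints.** At $\lambda=0$ the rate depends on the norm, by Theorem 2 and Proposition 1. We have not determined it for the usual norms with $\beta>1$, or for more than two actions.

**• Other models.** Our lower bounds use concentrated covariate distributions, which the model of Chen et al. (2020) allows. Bounded densities may permit faster rates. We also leave open the case $\alpha<\beta$, where the product of the nuisance errors can dominate.

**• Computation.** Our learners optimize over finite nets and use the smoothness indices. We make no claim of computational efficiency or adaptation.

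# Appendix

## A Proof of Lemma 1

The net has log-cardinality $O(h^{-d})$. For $f$ in the net, put
$$\mathsf l_f=\mathbb 1\{a=A_j\}\big[(y-f)^2-(y-\mu_j)^2\big].$$
This loss is bounded. It satisfies $P\mathsf l_f=P[e_j(f-\mu_j)^2]$ and $P\mathsf l_f^2\lesssim P\mathsf l_f$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$, the average of every $\mathsf l_f$ over $\mathcal S_1$ is within $\frac12P\mathsf l_f+C(h^{-d}+u)/n$ of $P\mathsf l_f$. On this event,
$$P\mathsf l_{\hat\mu_j}\le3h^{2\alpha}+C(h^{-d}+u)/n.$$
Integrate the tail, and use $e_j\ge\eta$ and $h^{-d}/n\le h^{2\alpha}$. The proof for $\hat e_j$ is the same, and truncation does not increase its error. ∎

## B Proof of Lemma 2

We first bound a single scale in a chart. Let $Z$ be a function of one observation with $|Z|\le u$. Suppose it vanishes unless $x$ lies in one of $m$ given cubes of $\mathcal D_\ell$.

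Expand $D_\ell g$ into monomials in $(x-z_I)/\ell$ on each cube. The signed average of $Z$ times one such monomial has expected absolute value at most $\min\{P|Z\mathbb 1_I|,\,Cu\sqrt{P(I)/n}\}$. Summing over cubes and using Cauchy–Schwarz gives
$$\operatorname{Rad}\{ZD_\ell g:\|g\|_{C^\beta}\le1\}\lesssim\ell^\beta\min\{P|Z|,u\sqrt{m/n}\}\le\ell^\beta u(m/n)^\gamma.\tag{B.1}$$
In particular, for bounded $Z$,
$$\operatorname{Rad}\{ZT_hg:\|g\|_{C^\beta}\le1\}\lesssim\sum_{\ell\ge h}\frac{\ell^{\beta-d/2}}{\sqrt n}\lessapprox n^{-1/2}+h^{\alpha+\beta}\lesssim n^{-\gamma}.\tag{B.2}$$

Since $\mathbb E[Z_j\mid x,\mathcal S_1]=(e_j/\hat e_j)(\mu_j-\hat\mu_j)$, the decomposition holds with
$$\mathcal E(\pi)=\sum_j\Big\{(P_n-P)(Z_jS_h\pi_j)+P\Big[(\mu_j-\hat\mu_j)\Big(\frac{e_j}{\hat e_j}-1\Big)S_h\pi_j\Big]+P\big[(\mu_j-\hat\mu_j)(S_h\pi_j-\pi_j)\big]\Big\}.$$
Bound the first term by (B.2) in each chart. By Lemma 1, Cauchy–Schwarz and (2.1), the expected suprema of the other two are $O(h^{2\alpha})$ and $O(h^{\alpha+\beta})$. Both are $O(n^{-\gamma})$ because $\beta\le\alpha$. ∎

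## C Counting Near-Ties

Let $F$ be supported in $(0,1)^d$, with $\|F\|_{C^\alpha(\mathbb R^d)}\le1$. By Taylor's theorem,
$$|F(y)-F(x)|+V_s(y)\lesssim V_s(x)\qquad\text{when }|y-x|\lesssim s.\tag{C.1}$$
Since $\alpha\ge1$, we also have $\Lambda V_s\le V_{\Lambda s}\le\Lambda^\alpha V_s$ for $\Lambda\ge1$.

Let $\zeta_\ell(x)$ be the smallest dyadic $\zeta\in[\ell,1]$ such that $|\nabla^kF(x)|\le\zeta^{\alpha-k}$ for all $1\le k\le r$. With $\zeta=\zeta_\ell(x)$,
$$V_s(x)\lesssim s^\alpha\quad\text{for }s\ge\zeta,\qquad\qquad V_\ell(x)\lesssim\ell\zeta^{\alpha-1}.\tag{C.2}$$

**Lemma 6.** Let $B\ge1$, and let $\ell\le\zeta$ belong to $\mathcal L$. At most $CBJ\ell^{1-d}/\zeta$ cubes of $\mathcal D_\ell$ contain a point $x$ with $|F(x)|\le BV_\ell(x)$ and $\zeta_\ell(x)=\zeta$.

*Proof.* Fix a small dyadic constant $c_1$. If $\ell>c_1\zeta$, the trivial bound $\ell^{-d}$ suffices. Otherwise, by minimality of $\zeta$, each such point has an index $1\le k\le r$ with
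$$|\nabla^kF(x)|>(\zeta/2)^{\alpha-k}.\tag{C.3}$$
We bound integrals of $\Phi=|\nabla F|/(|F|+\ell^\alpha)$ from below and from above.

*Lower bound on a counted cube.* Let $x\in I\in\mathcal D_\ell$ be such a point. By (C.1), $|F|+\ell^\alpha\lesssim BV_\ell(x)$ on $I$. Compare $\nabla F$ with its Taylor polynomial at $x$, and use equivalence of norms on polynomials. This gives
$$\int_I|\nabla F|\ge\ell^{d-1}\big(cV_\ell(x)-C\ell^\alpha\big).$$
By (C.3), $V_\ell(x)\ge(2c_1)^{-(\alpha-r)}\ell^\alpha$. Hence $\int_I\Phi\gtrsim\ell^{d-1}/B$ when $c_1$ is small.

*Upper bound on a larger cube.* Let $I^*\in\mathcal D_{c_1\zeta}$ contain such a point $x$, with $k$ as in (C.3). There is an orthonormal basis $v_1,\dots,v_d$ with $|\partial_{v_i}^kF(x)|\ge c|\nabla^kF(x)|$ for every $i$. Indeed, almost every orthonormal basis avoids the zeros of a given nonzero homogeneous polynomial, and compactness makes $c$ uniform.

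By Taylor's theorem and the definition of $\zeta$, the tensor $\nabla^kF$ varies by at most $Cc_1^{\alpha-r}\zeta^{\alpha-k}$ on $I^*$. For small $c_1$, no $\partial_{v_i}^kF$ vanishes there. By Rolle's theorem, $F$ has at most $k$ monotone pieces on each segment in $I^*$ parallel to $v_i$. On each piece,
$$\int\frac{|\partial_{v_i}F|}{|F|+\ell^\alpha}\le\int_{-1}^1\frac{du}{|u|+\ell^\alpha}\lesssim J.$$
Integrating over parallel segments and summing over $i$ gives $\int_{I^*}\Phi\lesssim J\zeta^{d-1}$.

Each $I^*$ therefore contains $O(BJ(\zeta/\ell)^{d-1})$ counted cubes. There are $O(\zeta^{-d})$ choices of $I^*$. ∎

We will combine this count with the following inequality, which is where the third exponent enters. For $0\le\gamma'\le\gamma$ and $\ell\le\zeta\le1$, the bound $(d-1)\gamma'\le\beta+b$ gives
$$\ell^{\beta+b}\zeta^{\alpha-b}\big(\ell^{1-d}/\zeta\big)^{\gamma'}\le\zeta^{\alpha+\beta-d\gamma'}\le1.\tag{C.4}$$

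## D Proof of Lemma 3

By construction,
$$w_\Delta\Delta=C_0\sum_i(w_{F_i}F_i)\circ\phi_i,\qquad\sum_i(w_{F_i}F_i^2)\circ\phi_i\lesssim w_\Delta\Delta^2.$$
It thus suffices to prove the claims for one $F=F_i$ and $w=w_F$, with $\kappa\le1$.

**Properties of the weight.** At each scale the bumps in (3.2) have bounded overlap, so $w\lesssim h^{\beta-\alpha}$.

By (C.1), the function $y\mapsto\chi(y)F(z_I+sy)/N_s(z_I)$ has bounded $C^\alpha$ norm, and hence bounded $C^\beta$ norm. After rescaling, each summand of (3.2), multiplied by $F$, has bounded $C^\beta$ norm. Bounded overlap and the average over scales give $\|wF\|_{C^\beta}\lesssim1$.

By (C.1) again, for every $s\in\mathcal L$ and $x\in[0,1)^d$,
$$\min\{s^\beta/N_s(x),\,h^{\beta-\alpha}\}\lesssim Jw(x).\tag{D.1}$$

**Splitting the scales.** Write $g=T_hg+\sum_{\ell\in\mathcal L,\,\ell<h}D_\ell g+O(1/n)$. The first term is controlled by (B.2). Let $\Theta=C_2J^2/\kappa$, with $C_2$ large. For $\ell<h$, define
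$$\mathcal B_\ell=\{x:|F(x)|<\Theta(\ell/s)^\beta N_s(x)\text{ for all }s\in\mathcal L\}.$$

**Outside $\mathcal B_\ell$.** Here some $s$ satisfies $\ell^\beta|F|\le\Theta^{-1}F^2s^\beta/N_s$. At every point, we also have
$$\ell^\beta|F|\le h^\beta|F|\le\Theta^{-1}h^{\beta-\alpha}F^2+\Theta h^{\alpha+\beta}.$$
Together with (D.1), these give
$$\ell^\beta|F|\mathbb 1_{\mathcal B_\ell^c}\le CJ\Theta^{-1}wF^2+\Theta h^{\alpha+\beta}.$$
Apply the $P|Z|$ bound in (B.1) with $Z=F\mathbb 1_{\mathcal B_\ell^c}$, and sum over $\ell$. For large $C_2$, the total is at most $\kappa P(wF^2)+CJ\Theta h^{\alpha+\beta}$.

**Inside $\mathcal B_\ell$.** Let $\Lambda$ be the smallest power of two with $\Lambda^\beta\ge2\Theta$. It is polylogarithmic in $n$, so $\Lambda h\le1$. Let $x\in\mathcal B_\ell$. For dyadic $s\in[\Lambda\ell,1]$, the term $|F|$ in $N_s$ can be absorbed, which gives
$$|F(x)|\le2\Theta(\ell/s)^\beta V_s(x).\tag{D.2}$$
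Taking $s=\Lambda\ell$ yields $|F(x)|\le V_{\Lambda\ell}(x)\le\Lambda^\alpha V_\ell(x)$. Lemma 6 therefore applies with $B=\Lambda^\alpha$.

With $\zeta=\zeta_\ell(x)$, we claim that
$$|F(x)|\lesssim\Lambda^\alpha\ell^b\zeta^{\alpha-b}.\tag{D.3}$$
There are three cases.

- If $\beta\le1$, use $|F|\le\Lambda^\alpha V_\ell$ and the second bound in (C.2).
- If $\beta>1$ and $\zeta\ge\Lambda\ell$, use (D.2) with $s=\zeta$, the first bound in (C.2), and $\Theta\le\Lambda^\alpha$.
- If $\beta>1$ and $\zeta<\Lambda\ell$, use $|F|\le V_{\Lambda\ell}\lesssim(\Lambda\ell)^\alpha$ and $\ell\le\zeta$.

Now apply (B.1) to $Z=F\mathbb 1\{x\in\mathcal B_\ell,\ \zeta_\ell(x)=\zeta\}$. By Lemma 6, (D.3) and (C.4), its contribution is
$$\lessapprox\ell^{\beta+b}\zeta^{\alpha-b}\Big(\frac{\ell^{1-d}}{\zeta n}\Big)^\gamma\le n^{-\gamma}.$$
There are at most $(J+1)^2$ pairs $(\ell,\zeta)$. ∎

## E Proof of Lemma 4

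Let $\bar\xi_i$ be the posterior mean of $\xi_i$. The quantity to bound is at most $m^{-1}\mathbb E\sup_{z\in\mathcal Z}\sum_i\bar\xi_iz_i$.

Condition on the observed sites, and let $n_i$ be the number of visits to site $i$. The $\bar\xi_i$ are then independent and centered. Let $p_\pm$ be the probability mass functions of the bits at site $i$ under $\xi_i=\pm1$. By subadditivity of squared Hellinger distance,
$$\mathbb E[\bar\xi_i^2\mid\text{sites}]=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\lesssim n_i\vartheta^2.$$
Thus $\mathbb E\|\bar\xi\|_2\lesssim\vartheta\sqrt n$. Symmetrize, and apply (G.1) with $u=\bar\xi$ and $\delta=m^{-1/q}$. The resulting bound is $Cm^{-1/2-1/q}\,\mathbb E\|\bar\xi\|_2$. ∎

## F Proof of Lemma 5

We have $\Delta_+\sigma(f^{E\cup G})=\Delta_+\sigma(f^E)\wedge\Delta_+\sigma(f^G)$. By contraction, it suffices to treat the two classes separately.

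**The class generated by $G$.** The function $f^G$ belongs to $\mathcal F$. In supremum norm, it is a nonexpansive function of the $O(h^{-d})$ values of $f$ on $G$. The log-covering number is thus at most $C\min\{\epsilon^{-d/\beta},h^{-d}\log(C/\epsilon)\}$. Splitting the integral in (G.1) at $h^\beta$ bounds the complexity by
$$C\log n\,(1+h^{\beta-d/2})\,n^{-1/2}\lessapprox n^{-\gamma}.$$

**Decomposing the class generated by $E$.** Since $\Delta_+=\sum_i(\omega_i\Delta)_+$, we may work in one chart. We must bound the complexity of $F_+g$, where $F=F_i$ and $g=\sigma(f^E)$.

Call a dyadic cube $I$ *near* if $F$ has a zero in the closed concentric triple $3I$. The unit cube is near, and so is the parent of every near cube. Let $\mathcal T$ consist of the unit cube and all children of near cubes, down to side $2^{-J}$. For $I\in\mathcal T$ with parent $I'$, set
$$g_I=\begin{cases}(g(z_I)-g(z_{I'}))\mathbb 1_I,&I\text{ near},\\(g-g(z_{I'}))\mathbb 1_I,&\text{otherwise}.\end{cases}$$
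For the unit cube, omit the subtracted term. Telescoping gives $g=\sum_{I\in\mathcal T}g_I+O(1/n)$. Also $|g_I|\lesssim\ell^\beta$ when $I$ has side $\ell$.

Each such $I$ lies within $O(\ell)$ of a zero of $F$. Hence $\sup_I|F|\lesssim V_\ell(z_I)$ by (C.1). Group the cubes by $\ell$ and $\zeta=\zeta_\ell(z_I)$. By Lemma 6 and (C.2), a group has $m\lesssim J\ell^{1-d}/\zeta$ cubes, and $|F|\lesssim\ell\zeta^{\alpha-1}$ on them.

**Entropy on one cube.** Discard the cubes on which $F_+=0$. For the others we claim that
$$\log\mathcal N\big(\epsilon,\{\ell^{-\beta}g_I:f\in\mathcal F\}\big)\lesssim J\epsilon^{-q},\qquad q=\begin{cases}d/2,&\beta<1,\\(d-1)/2,&\beta=1.\end{cases}\tag{F.1}$$
This is immediate for near cubes, where $g_I$ is constant. On any other remaining cube, $F>0$ on $3I$, so $I$ has distance at least $c\ell$ from $E$.

For $y\in E$ and $x,x'\in\bar I$, concavity of $u\mapsto u^{\beta/2}$ gives
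$$\rho(x',y)^\beta\le\rho(x,y)^\beta+\tfrac\beta2\rho(x,y)^{\beta-2}\big[\rho(x',y)^2-\rho(x,y)^2\big].$$
Squared distance is uniformly semiconcave. Therefore $\rho(\cdot,y)^\beta$ is $C\ell^{\beta-2}$-semiconcave on $\bar I$. It is also $C\ell^{\beta-1}$-Lipschitz there. Both properties pass to the infimum $f^E$. They pass to $g$ as well, because $\sigma$ is increasing with bounded derivatives.

After rescaling $I$ to the unit cube, $\ell^{-\beta}g_I$ is uniformly bounded, Lipschitz and semiconcave. Bronshtein's bound gives (F.1) with $q=d/2$.

Now let $\beta=1$. Every minimizing geodesic from $I$ to $E$ crosses $\partial I$. Hence, for $x\in I$,
$$f^E(x)=L\wedge\min_{y\in\partial I}\{f^E(y)+L\rho(x,y)\}.$$
The point $z_{I'}$ is a corner of $I$. So it suffices to cover the restrictions of $f^E$ to the $2d$ faces at accuracy $\epsilon\ell$. On each face, an additive constant costs $\log(C/(\epsilon\ell))$, and Bronshtein's bound costs $C\epsilon^{-(d-1)/2}$. This proves (F.1).

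**Summation.** In both cases $\gamma_0\le\frac12\wedge\frac1q$. Consider the sum of $F_+g_I$ over one group, divided by $\ell^{1+\beta}\zeta^{\alpha-1}$. These functions form a bounded class with log-covering number $O(mJ\epsilon^{-q})$. By (G.2) and (C.4), the group contributes
$$\lessapprox\ell^{1+\beta}\zeta^{\alpha-1}(m/n)^{\gamma_0}\lessapprox n^{-\gamma_0}.$$
Summing over at most $(J+1)^2$ groups completes the proof. ∎

## G Some Standard Results

**Entropy.** On a $k$-dimensional cube, a ball of $C^s$ has log-covering number $O(\epsilon^{-k/s})$. Uniformly bounded, uniformly Lipschitz convex functions have log-covering number $O(\epsilon^{-k/2})$ (Bronshtein, 1976). See van der Vaart and Wellner (1996, Theorem 2.7.1 and Corollary 2.7.10). The second bound also covers uniformly bounded and Lipschitz $C$-semiconcave functions, meaning those $f$ for which $f-C|x|^2$ is concave.

**Squared distance.** On a compact smooth Riemannian manifold, $\rho(\cdot,y)^2$ is semiconcave on each compact coordinate cube, uniformly in $y$ (Villani, 2009, Chapter 10, third appendix).

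**Chaining.** For $u\in\mathbb R^m$, $\mathcal Z\subset[-2,2]^m$ and $0<\delta\le1$, Dudley's inequality (Wainwright, 2019, Chapter 5) gives
$$\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_i\varepsilon_iu_iz_i\Big|\lesssim\|u\|_2\Big(\delta\sqrt m+\int_\delta^4\sqrt{\log(2\mathcal N(\epsilon,\mathcal Z))}\,d\epsilon\Big).\tag{G.1}$$
Consequently, a uniformly bounded class with $\log\mathcal N(\epsilon,\mathcal G)\le H\epsilon^{-q}$ and $H\ge1$ satisfies
$$\operatorname{Rad}(\mathcal G)\lesssim(H/n)^{\gamma'}\log n\qquad\text{for }0\le\gamma'\le\tfrac12\wedge\tfrac1q.\tag{G.2}$$

**Contraction.** The identity $u\wedge v=(u+v-|u-v|)/2$ and the Ledoux–Talagrand contraction inequality give
$$\operatorname{Rad}\{g_1\wedge g_2:g_1\in\mathcal G_1,\ g_2\in\mathcal G_2\}\le2\operatorname{Rad}(\mathcal G_1)+2\operatorname{Rad}(\mathcal G_2).$$
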